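# DELOS: Serially Equivalent Machine Learning with Dense Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce DELOS, a method that reproduces a serial stochastic optimization run in parallel, even if every two updates conflict. It applies to all nonexpansive updates, including gradient, proximal and projection steps on convex problems, and uses them as black boxes. Fix $k$, set aside the $k$ most frequent variables, and suppose that every other variable appears in at most $\omega$ of the $n$ updates. DELOS then attains a linear speedup, up to polylogarithmic factors, on as many as $n/\omega$ cores. It matches every serial iterate to accuracy $\varepsilon$, at a cost polynomial in $\log(1/\varepsilon)$. For SGD, sparsity is unnecessary: the number of usable cores can be set by the $(k+1)$-st eigenvalue of the data instead of the first. We also show that nonexpansiveness is needed, and that the limit $n/\omega$ cannot be improved in general.

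## 1 Introduction

HOGWILD! [NRRW11] showed that sparse learning problems can be parallelized without locks, at the price of departing from the serial algorithm. CYCLADES [PLT+16] removed that price. Building on a percolation theorem of Krivelevich [Kri16], it samples batches whose conflict graph falls apart into small components, and gives each component to one core. Its output is that of the serial run, so all serial guarantees carry over.

One dense variable defeats this approach. If a sparse linear model is given an intercept, its conflict graph becomes complete and every conflict-free schedule is serial. Pan et al. encountered dense features in their URL classification experiment. They recovered a speedup by deleting those features, which changes the learning problem.

We ask whether dense features obstruct serial equivalence itself, or only conflict-free scheduling. For convex problems, we find that any fixed number of them can be kept at polylogarithmic cost. Among the other variables, the conflict degree can also be replaced by a smaller quantity, the frequency of a single variable.

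DELOS runs a batch on guessed values of the rare variables, corrects the guesses, and repeats. Errors pass freely through the dense variables, but their total squared size cannot grow. An error written to a rare variable is usually not read again within the batch, so the guesses converge geometrically. Each repetition must solve a long nonlinear recurrence on the dense variables, which may be neither smooth nor contracting. We solve it by removing one dimension at a time.

Section 2 sets up the model. Section 3 develops DELOS, and Section 4 gives lower bounds. Sections 5 and 6 cover related work and open questions. Proofs are in the appendices.

## 2 The Family of Nonexpansive Stochastic Updates

We use the Stochastic Updates model of [PLT+16]. There are $n$ maps $u_1,\dots,u_n$ of $\mathbb R^d$, and $u_i$ reads and writes only a known set $\mathcal S_i$ of variables. The serial algorithm computes
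$$x_t=u_{i_t}(x_{t-1}),\qquad t=1,\dots,T.$$
The indices are drawn uniformly, either with replacement or by a fresh permutation in each epoch.

**Definition 1.** A map $u$ is *nonexpansive* if $\|u(x)-u(y)\|\le\|x-y\|$ for all $x,y$, in the Euclidean norm.

Standard examples are projections onto convex sets, proximal steps on convex losses, and gradient steps of size at most $2/L$ on convex $L$-smooth losses.

**Definition 2.** The *frequency* of a variable is the number of sets $\mathcal S_i$ containing it. We call the $k$ most frequent variables *dense* and the others *rare*. We write $\omega_k\ge1$ for the largest frequency of a rare variable.

Two updates conflict if they share a variable. If $\Delta$ is the maximum degree of the conflict graph, then $\omega_k\le\omega_0\le\Delta+1$.

**Cost and accuracy.** We assume shared memory and exact real arithmetic. In one *round*, each core evaluates at most one update and does $\mathrm{poly}(k)$ further arithmetic. The cores may also perform a constant number of sorts, prefix sums and broadcasts on the data involved. The serial algorithm takes $T$ rounds. Errors are measured relative to a known bound $G\ge\max_i\|u_i(x_0)-x_0\|$. Throughout, $T\ge4$ and $0<\varepsilon<1$.

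**Our main result.**

**Theorem 1 (informal).** *Fix $k$. For nonexpansive updates, DELOS attains a speedup of $P/\mathrm{polylog}(T/\varepsilon)$ on up to $P=n/\omega_k$ cores. Each of its iterates is within $\varepsilon G$ of the serial iterate for the same samples.*

**Example 1.** Consider SGD for logistic regression with an intercept. Suppose each data point has $s$ nonzero features and each feature occurs in $O(ns/d)$ points. Then $\Delta=n-1$, and CYCLADES is serial. Since $\omega_1=O(ns/d)$, DELOS can use order $d/s$ cores. There is a gain even without the intercept: $\Delta$ can be of order $\min\{n,ns^2/d\}$, so the batch size $n/\Delta$ of CYCLADES is constant once $s\ge\sqrt d$.

**Example 2.** Let the data points have independent uniform entries in $\{0,d^{-1/2}\}$, with $n$ large. Every feature is now dense. However, the second-moment matrix has one eigenvalue of order $1$, and the others are $O(1/d)$. Theorem 4 gives a near-linear speedup on order $d$ cores for logistic SGD with a constant stepsize.

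**Remark 1.** CYCLADES is exact and allows arbitrary updates. DELOS is accurate to a chosen precision and needs nonexpansiveness. In particular, we make no claim for matrix factorization or SAGA.

## 3 DELOS: Dissipating Dependencies

We first reduce a batch to a few recurrences on the dense variables. We then solve those recurrences in parallel, and combine the two parts.

**Rare variables absorb errors.** Number the updates of a batch $1,\dots,B$. Let $z_0\in\mathbb R^k$ hold the dense variables at its start. A *guess* $r=(r_1,\dots,r_B)$ lists values for the rare variables read by each update. Given $r$, define
$$(z_t,w_t)=u_{i_t}(z_{t-1},r_t),\qquad t=1,\dots,B,\tag{1}$$
where $w_t$ lists the values written to rare variables. Dense variables outside $\mathcal S_{i_t}$ are left unchanged.

The corrected guess $\Psi(r)$ gives each read the value of the latest earlier write to that variable in (1). If there is no such write, it uses the value at the start of the batch. The reads $r^*$ of the serial run satisfy $\Psi(r^*)=r^*$. Let $r^0$ be the guess that uses starting values everywhere.

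**Lemma 1.** *The map $\Psi$ is nonexpansive. If the batch is sampled with replacement and $B-1\le n/(4\omega_k)$, then*
$$\mathbb E\|\Psi^q(r^0)-r^*\|^2\le4^{-q}\,\mathbb E\|r^0-r^*\|^2.$$
*The same holds without replacement if $m$ updates remain in the epoch and $B-1\le(m-1)/(4\omega_k)$.*

The proof is in Appendix A. It uses no property of the components of the conflict graph.

**Solving for the dense variables.** For a fixed guess, (1) is a *chain* $z_t=F_t(z_{t-1})$ of nonexpansive maps of $\mathbb R^k$. We call $(z_t)$ its *orbit*.

**Theorem 2.** *Consider a chain of $T$ nonexpansive maps of $\mathbb R^k$. Suppose we are given $z_0$ and an estimate of each $z_t$ with error at most $\delta$. For any $0<\zeta\le\delta$, a deterministic algorithm on $T$ cores finds every $z_t$ to within $\zeta$ in $(\log T)^{O(k)}\log(2\delta/\zeta)$ rounds.*

It suffices to shrink the error by a fixed factor and repeat. Let $y_t$ be the estimates, with $y_0=z_0$. Let $\mathbb B$ be the unit ball and $\Pi_{\mathbb B}$ the projection onto it. Replace $F_t$ by
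$$x\mapsto\Pi_{\mathbb B}\big((F_t(y_{t-1}+\delta x)-y_t)/\delta\big).$$
The new maps are nonexpansive and take values in $\mathbb B$. Their orbit from $0$ is $(z_t-y_t)/\delta$. We call such a chain *normalized*.

**Measuring a path by its slack.** A *path* on a time interval is a sequence $a=(a_s,\dots,a_{s'})$ in $2\mathbb B$. Its *slack* is $\mu(a)=\sum_{s<t\le s'}\mu_t(a)$, where
$$\mu_t(a)=\sup_{y\in\mathbb R^k}\Big(\|F_t(y)-a_t\|^2-\|y-a_{t-1}\|^2\Big).$$
Taking $y=a_{t-1}$ shows that $\mu_t(a)\ge0$. An exact step has slack zero, and slack adds under concatenation. Taking $y=z_{t-1}$ gives
$$\|a_t-z_t\|^2\le\|a_s-z_s\|^2+\mu(a).\tag{2}$$

**Two guides remove one dimension.** Paths $a,b$ on the same interval are *$\alpha$-guides* if $\mu(a)+\mu(b)\le1$ and $\|a_t-b_t\|\ge\alpha$ throughout.

Along any orbit, the squared distances to the two guides are nearly nonincreasing, so their difference has bounded total variation. That difference is an affine coordinate of the point. We may therefore update this coordinate lazily, at a number of times that does not depend on the length of the interval.

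**Lemma 2.** *Let $0<\alpha,\theta\le1$, and suppose we have $\alpha$-guides on an interval of length $\ell$ of a normalized chain. From any starting point in $2\mathbb B$, we can compute a path of slack at most $\theta$ in $O(1/(\alpha^2\theta))$ phases. Each phase takes $O(1)$ rounds and one recursive call. The call reduces the error for a nonexpansive chain in $\mathbb R^{k-1}$, of length at most $\ell$, from $1$ to $\Theta(\theta/\ell)$.*

Appendix B has the proof. The new path can have much smaller slack than its guides. It can thus serve as part of a guide on an interval twice as long, and errors do not accumulate across scales.

**Finding the guides.** We build guides on dyadic intervals, from short to long, by following $2k$ probe points. If two probes stay apart, they are guides. If all of them come together, their endpoints locate the true orbit more accurately than before, with no information from earlier times. Appendix C turns this into the next lemma, and deduces Theorem 2.

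**Lemma 3.** *For a normalized chain of length $T$ in $\mathbb R^k$, with $k\ge1$, all $z_t$ can be found to within $1-1/(20k)$ in $(\log T)^{O(k)}$ rounds on $T$ cores.*

**Assembling the algorithm.** Rescale so that $G=1$. With replacement, use batches of size $B=\lceil P/4\rceil$. Without replacement, use $B=\lceil Pm/(4n)\rceil$ when $m$ updates remain in the epoch. The last batch may be shorter.

> **Algorithm 1: DELOS, one batch**
> 1. Sample the batch, and link each rare read to the preceding write. Set $r=r^0$.
> 2. By Theorem 2, find $\hat z_t$ within $\zeta=\varepsilon/(12T^3)$ of the orbit in (1), with $\hat z_0=z_0$.
> 3. Evaluate all $u_{i_t}(\hat z_{t-1},r_t)$ in parallel. Pass their rare outputs $\hat w_t$ along the links to form a guess $r'$.
> 4. If $\|r'-r\|\le\varepsilon/(2T)$, commit the writes $(\hat z_t,\hat w_t)$. Otherwise set $r=r'$ and return to step 2.

The writes committed up to time $t$ define an iterate $\hat x_t$.

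**Theorem 3.** *Let the updates be nonexpansive, and let $P\le\min\{T,n/\omega_k\}$. DELOS always satisfies $\max_t\|\hat x_t-x_t\|\le\varepsilon G$. Under sampling with replacement, with probability at least $1-T^{-10}$ it finishes on $P$ cores in*
$$O\!\left(\frac TP\,(\log4P)^{O(k)}\log^2\frac T\varepsilon\right)$$
*rounds. Without replacement, the same holds with an extra factor $\log T$.*

The proof is in Appendix A. The cost of the dense variables remains $P^{o(1)}$ for $k=o(\log P/\log\log P)$.

**Remark 2.** In [PLT+16] an update costs time proportional to $|\mathcal S_i|\le\Delta_L$, and the guarantee covers $P=O(n/(\Delta\Delta_L))$ cores. In that cost model, fix $k$, take $T\ge n$, and sample with replacement. Simulate $\lfloor n/\omega_k\rfloor$ cores on $P\le n/(\omega_k\Delta_L)$ real ones. A full batch has $\Omega(P\Delta_L)$ updates, so their costs can be balanced across cores within a constant factor. The near-linear speedup therefore holds with $\omega_k$ in place of $\Delta$.

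**From dense variables to dense directions.** For SGD, the dense variables can be replaced by any subspace. Let $u_i(x)=x-\gamma\nabla f_i(x)$, where $f_i$ is twice continuously differentiable and
$$0\preceq\nabla^2f_i(x)\preceq M_i\preceq I/\gamma\qquad\text{for all }x.$$
For a linear model with data $a_i$ and a convex loss with second derivative at most $1$, we can take $M_i=a_ia_i^\top$. Put $\bar M=\frac1n\sum_iM_i$. In the next theorem, a round may include $O(k+1)$ operations on vectors in $\mathbb R^d$ per core, and a prefix sum of such vectors.

**Theorem 4.** *Suppose we are given an orthonormal basis of a $k$-dimensional subspace $U$, with $v^\top\bar Mv\le\lambda\|v\|^2$ for all $v\perp U$. Let $P\le\min\{T,1/(\gamma\lambda)\}$, and sample with replacement. With probability at least $1-T^{-10}$, all SGD iterates can be computed to within $\varepsilon G$ on $P$ cores in*
$$O\!\left(\frac TP\,(\log4P)^{O(k+1)}\log^2\frac T\varepsilon\right)$$
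*rounds.*

If $U$ is spanned by the top $k$ eigenvectors, we may take $\lambda=\lambda_{k+1}(\bar M)$. The proof is in Appendix D.

## 4 Limits of Black-Box Parallelization

Consider randomized algorithms that make at most $Q\ge T$ evaluations in total, with unlimited cores and unlimited computation between rounds. We require the final iterate to have error less than $1/10$ with probability at least $1/2$.

**Theorem 5.**

*(a) Let $0<\tau\le1$. Chains of $T$ maps of $\mathbb R$ that are $(1+\tau)$-Lipschitz, with orbit in $[0,1]$, require $\lfloor c\tau T/\log Q\rfloor$ rounds in the worst case. Here $c>0$ is an absolute constant.*

*(b) Let $\omega$ divide $n$. One epoch without replacement of $n$ nonexpansive updates, in which every variable has frequency $\omega$, requires $\omega$ rounds in the worst case.*

By (a), a single dense variable can limit the speedup to $O(\log Q)$ if the maps may expand by a fixed factor. For polynomial $Q$, this bound is tight up to polylogarithmic factors. Indeed, dividing $z_t$ by $(1+\tau)^t$ makes the chain nonexpansive, and Theorem 2 then uses $(1+\tau T)\,\mathrm{polylog}\,T$ rounds.

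By (b), no speedup beyond $n/\omega_k$ holds for the whole family of nonexpansive updates. The hard updates are not gradient steps. Both parts are proved in Appendix E.

## 5 Related Work

Besides CYCLADES, the closest work is SymSGD [MMM17]. It merges local runs using their Jacobians, which preserves serial semantics to first order, and exactly for affine updates. One of its variants already separates frequent from rare features. That variant updates the rare ones as in HOGWILD!, and so is not serially equivalent.

Variable frequency appears in the convergence analysis of [NRRW11]. The top eigenvalue of the data limits parallelism in the analyses of parallel coordinate descent [BKBG11] and mini-batching [TBRS13]. Those results concern convergence of a modified algorithm. Theorem 4 reproduces the serial run and discounts the top $k$ eigenvalues.

Parallel evaluation of recurrences goes back to shooting from a grid of initial values [Nie64]. For a general nonexpansive chain, the direct grid method uses about $T^k$ evaluations per step to halve the error. Later methods include shooting for dissipative systems [CP93], Parareal [LMT01], and parallel Newton iterations [LZSK24]. Gonzalez et al. [GKZ+25] obtain polylogarithmic time for Newton iterations, using Lipschitz Jacobians and a negative Lyapunov exponent. Theorem 2 needs neither assumption, but depends exponentially on the dimension.

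Several of our tools have earlier sources. The iteration $\Psi$ is a form of waveform relaxation [LRS82]. Liu and Yin [LY22] use repeated execution to parallelize single-site Markov chains under a Dobrushin-type condition. Slack is the nonexpansive form of the Fitzpatrick function [Fit88], summed along a path in the spirit of [BE76]. Subtracting two monotone squared distances is the device behind Opial's lemma [Opi67]. The virtual point in Appendix B resembles those used to analyze error feedback [SCJ18]. Recursion on dimension is also used to compute fixed points [CLY26]. Our lower bounds adapt pointer chasing [NW93].

## 6 Conclusion

For nonexpansive updates, a complete conflict graph does not prevent a near-linear speedup with the serial iterates. A fixed number of dense variables, or of dense directions for SGD, costs only polylogarithmic factors.

These results are asymptotic, and we have not implemented DELOS. For fixed $k$, our analysis loses a factor of order $\log^3P$ per dense variable. It therefore does not reach the hundreds of dense features in the URL experiment of [PLT+16]. It would be useful to reduce this cost for specific losses, and to learn whether gradient steps allow a better dependence on $k$.

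## References

- [BE76] H. Brezis, I. Ekeland. Un principe variationnel associé à certaines équations paraboliques. *C. R. Acad. Sci. Paris*, 1976.
- [BKBG11] J. Bradley, A. Kyrola, D. Bickson, C. Guestrin. Parallel coordinate descent for L1-regularized loss minimization. *ICML*, 2011.
- [CLY26] X. Chen, Y. Li, M. Yannakakis. A decomposition theorem and a simple algorithm for contraction fixed points. arXiv:2611.01302.
- [CP93] P. Chartier, B. Philippe. A parallel shooting technique for solving dissipative ODE's. *Computing*, 1993.
- [Fit88] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.
- [GKZ+25] X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.
- [Kri16] M. Krivelevich. The phase transition in site percolation on pseudo-random graphs. *Electron. J. Combin.*, 2016.
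- [LMT01] J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris*, 2001.
- [LRS82] E. Lelarasmee, A. Ruehli, A. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Trans. CAD*, 1982.
- [LY22] H. Liu, Y. Yin. Simple parallel algorithms for single-site dynamics. *STOC*, 2022.
- [LZSK24] Y. H. Lim, Q. Zhu, J. Selfridge, M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- [MMM17] S. Maleki, M. Musuvathi, T. Mytkowicz. Parallel stochastic gradient descent with sound combiners. arXiv:1705.08030.
- [Nie64] J. Nievergelt. Parallel methods for integrating ordinary differential equations. *Comm. ACM*, 1964.
- [NRRW11] F. Niu, B. Recht, C. Ré, S. Wright. HOGWILD!: A lock-free approach to parallelizing stochastic gradient descent. *NIPS*, 2011.
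- [NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- [Opi67] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. AMS*, 1967.
- [PLT+16] X. Pan, M. Lam, S. Tu, D. Papailiopoulos, C. Zhang, M. I. Jordan, K. Ramchandran, C. Ré, B. Recht. CYCLADES: Conflict-free asynchronous machine learning. arXiv:1605.09721.
- [SCJ18] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. arXiv:1809.07599.
- [TBRS13] M. Takáč, A. Bijral, P. Richtárik, N. Srebro. Mini-batch primal and dual methods for SVMs. *ICML*, 2013.

## A Correcting the Rare Variables

**Proof of Lemma 1.** Run (1) on two guesses $r,\tilde r$. Nonexpansiveness gives
$$\|z_t-\tilde z_t\|^2+\|w_t-\tilde w_t\|^2\le\|z_{t-1}-\tilde z_{t-1}\|^2+\|r_t-\tilde r_t\|^2.$$
Since $z_0=\tilde z_0$, summing gives, for every $t$,
$$\|z_t-\tilde z_t\|^2+\sum_{s\le t}\|w_s-\tilde w_s\|^2\le\|r-\tilde r\|^2.\tag{3}$$
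Let $I_{s,j}$ indicate that variable $j$ is touched again in the batch after time $s$. Each write feeds at most one read, so
$$\|\Psi(r)-\Psi(\tilde r)\|^2=\sum_s\ \sum_{\text{rare }j\in\mathcal S_{i_s}}I_{s,j}\,(w_{s,j}-\tilde w_{s,j})^2.\tag{4}$$
By (3) and (4), $\Psi$ is nonexpansive.

Condition on all earlier batches. Call a guess *adapted* if each $r_t$ is a function of $i_1,\dots,i_t$. Both $r^0$ and $r^*$ are adapted, and $\Psi$ preserves this property. For adapted guesses, $w_s-\tilde w_s$ is determined by $i_1,\dots,i_s$.

Given these indices, the probability that $I_{s,j}=1$ is at most $\omega_k(B-s)/n\le1/4$ with replacement. Without replacement it is zero for $s=B$, and otherwise at most
$$\omega_k\frac{B-s}{m-s}\le\omega_k\frac{B-1}{m-1}\le\frac14.$$
Taking expectations in (4) and using (3) gives $\mathbb E\|\Psi(r)-r^*\|^2\le\frac14\mathbb E\|r-r^*\|^2$ for every adapted $r$. Iterating proves the lemma. ∎

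**Proof of Theorem 3.** Recall that $G=1$.

*Accuracy.* When a batch commits, the rare variables of $\hat x_{t-1}$ read by update $t$ equal $r'_t$. The dense output of $u_{i_t}(\hat z_{t-1},r_t)$ is within $2\zeta$ of $\hat z_t$, and its rare output is $\hat w_t$. Hence
$$\|\hat x_t-u_{i_t}(\hat x_{t-1})\|\le2\zeta+\|r'_t-r_t\|\le\varepsilon/T.$$
By nonexpansiveness these errors at most add up, so $\|\hat x_t-x_t\|\le\varepsilon$ throughout.

*Inexact solves.* Let $\hat r^q$ be the algorithm's guess after $q$ repetitions, and let $r^q=\Psi^q(r^0)$. The former need not be adapted, so we compare it with the latter.

Step 3 produces $r'$ with $\|r'-\Psi(r)\|\le\sqrt B\zeta$. Since $\Psi$ is nonexpansive, $\|\hat r^q-r^q\|\le q\sqrt B\zeta$. For $q\le B$ it follows that
$$\|\hat r^{q+1}-\hat r^q\|\le2\|r^q-r^*\|+(2q+1)\sqrt B\zeta\le2\|r^q-r^*\|+\frac{\varepsilon}{4T}.$$
The batch thus commits once $\|r^q-r^*\|\le\varepsilon/(8T)$. This happens by $q=B$ at the latest: $\Psi(r)_t$ depends on the guess only through $r_1,\dots,r_{t-1}$, so $r^B=r^*$.

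*Number of repetitions.* We have $\|u_i(x)-x_0\|\le\|x-x_0\|+1$ for all $x$. Every batch therefore starts within $T+1$ of $x_0$, and its serial run stays within $5T$ of that start. So $\|r^0-r^*\|\le5T^2$.

Our batch sizes satisfy Lemma 1. Without replacement, this follows from the strict inequality of integers $4\omega_k(B-1)<m$. By Markov's inequality, $O(\log(T/\varepsilon))$ repetitions suffice except with probability $T^{-11}$. A union bound covers all batches.

*Cost of a repetition.* Every guess used is within $6T^2$ of $r^*$. By (3), the constant estimate $z_0$ is then within $11T^2$ of the orbit in (1). Step 2 takes $(\log4P)^{O(k)}\cdot O(\log(T/\varepsilon))$ rounds by Theorem 2.

*Number of batches.* With replacement there are $O(T/P)$. Without replacement, the same holds if $T\le n/2$. Otherwise, each batch multiplies $m$ by at most $1-P/(4n)$. An epoch then has $O((n/P)\log n)$ batches, for a total of $O((T/P)\log T)$. ∎

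## B Lazy Updates Along Two Guides

We prove Lemma 2. Number the times $0,\dots,\ell$, and call the starting point $x_0$. All implicit constants here are absolute. Put $\eta=c\theta\le1/4$ for a small constant $c$, and $\xi=\eta/\ell$.

**The coordinate defined by the guides.** Let $v_t=b_t-a_t$, $o_t=(a_t+b_t)/2$ and $m_t=\mu_t(a)+\mu_t(b)$, so that $\sum_tm_t\le1$. Define
$$\begin{aligned}
V_t(y)&=\|y-a_t\|^2+\|y-b_t\|^2=2\|y-o_t\|^2+\tfrac12\|v_t\|^2,\\
h_t(y)&=\|y-a_t\|^2-\|y-b_t\|^2=2\langle y-o_t,v_t\rangle,\\
D_t(y)&=h_t(F_t(y))-h_{t-1}(y).
\end{aligned}$$
The number $A=\|y-a_{t-1}\|^2-\|F_t(y)-a_t\|^2$ is at least $-\mu_t(a)$, so $|A|\le A+2\mu_t(a)$. Adding the same bound for $b$ gives, for all $y$,
$$|D_t(y)|\le V_{t-1}(y)-V_t(F_t(y))+2m_t.\tag{5}$$
Also $\frac12\|v_t\|^2\le V_t(F_t(o_{t-1}))\le V_{t-1}(o_{t-1})+m_t$, which gives
$$\|v_t\|^2-\|v_{t-1}\|^2\le2m_t.\tag{6}$$
Expanding squares gives two identities:
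$$V_t(x+\sigma v_t)=V_t(x)+2\sigma h_t(x)+2\sigma^2\|v_t\|^2,\tag{7}$$
$$\|y-x-\sigma v_t\|^2=\|y-x\|^2-\sigma\big(h_t(y)-h_t(x)\big)+\sigma^2\|v_t\|^2.\tag{8}$$

**Lazy sequences.** Call $(x_t,\sigma_t)_{t=0}^\ell$ *lazy* if $\sigma_0=0$, all $|\sigma_t|\le\eta$, and the points
$$p_t=x_t+\sigma_tv_t,\qquad\bar p_t=F_t(x_{t-1})+\sigma_{t-1}v_t$$
satisfy $\|p_t-\bar p_t\|\le\xi$ for $t\ge1$. The maps are evaluated at $x_t$, while the virtual point $p_t$ includes the postponed movement.

Since $\|\bar p_t\|\le2$ and $\|F_t(y)\|\le1$, replacing $\bar p_t$ by $p_t$ changes $V_t(\cdot)$ and $\|F_t(y)-\cdot\|^2$ by $O(\xi)$, uniformly in $y$.

**The total postponed movement is bounded.** Let $g_t=|D_t(x_{t-1})|$. Apply (7) to $\bar p_t$ and $p_{t-1}$, both with $\sigma=\sigma_{t-1}$. Then (5) and (6) give
$$\begin{aligned}
V_t(p_t)-V_{t-1}(p_{t-1})&\le-g_t+2m_t+2\eta g_t+4\eta^2m_t+O(\xi)\\
&\le-\tfrac12g_t+3m_t+O(\xi).
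\end{aligned}$$
As $V_0(x_0)\le32$ and $V_\ell\ge0$, every lazy sequence satisfies
$$\sum_tg_t=O(1).\tag{9}$$

**A lazy sequence yields a path of small slack.** By (8), (6) and nonexpansiveness, for all $y$,
$$\|F_t(y)-p_t\|^2-\|y-p_{t-1}\|^2\le\eta|D_t(y)|+\eta g_t+2\eta^2m_t+O(\xi).$$
Set $\Phi_t(y)=\|y-p_t\|^2+\eta V_t(y)$. Bounding $|D_t(y)|$ by (5), we obtain
$$\Phi_t(F_t(y))\le\Phi_{t-1}(y)+e_t,\qquad e_t=\eta g_t+3\eta m_t+O(\xi).$$
Here $e_t$ does not depend on $y$, and $\sum_te_t=O(\eta)$ by (9). Completing the square,
$$\Phi_t(y)=(1+2\eta)\|y-\hat p_t\|^2+c_t,\qquad\hat p_t=\frac{p_t+\eta a_t+\eta b_t}{1+2\eta},$$
where $c_t\ge0$ and $c_0\le\Phi_0(x_0)\le32\eta$. Therefore
$$(1+2\eta)\mu_t(\hat p)\le e_t+c_{t-1}-c_t,$$
and summing gives $\mu(\hat p)=O(\eta)$.

The points $\hat p_t$ lie in $2\mathbb B$. For $t=0$ this is convexity. For $t\ge1$, the numerator is within $\xi$ of
$$F_t(x_{t-1})+(\eta-\sigma_{t-1})a_t+(\eta+\sigma_{t-1})b_t,$$
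so its norm is at most $1+\xi+4\eta\le2(1+2\eta)$.

Finally, replace $\hat p_0$ by $x_0$, a move of size $O(\eta)$. Only points with $\|y-x_0\|\le3$ can contribute positively to the new $\mu_1$, so the slack grows by $O(\eta)$. For small enough $c$, the total is at most $\theta$.

**Computing a lazy sequence.** A phase begins at a time $s$ with $\sigma_s=0$. For $t\ge s$, consider the hyperplanes
$$H_t=\{y:h_t(y)=h_s(x_s)\}.$$
For $x\in H_{t-1}$, the projection of $F_t(x)$ onto $H_t$ is
$$F'_t(x)=F_t(x)-\frac{D_t(x)}{2\|v_t\|^2}\,v_t.$$
In orthonormal coordinates, the maps $F'_t:H_{t-1}\to H_t$ form a nonexpansive chain in $\mathbb R^{k-1}$. For $t>s$, its orbit from $x_s$ is within $1$ of the projection of $0$ onto $H_t$, because $F_t$ takes values in $\mathbb B$.

Compute that orbit to within $\xi/2$. If $k=1$, the hyperplanes are points and no call is needed. We obtain $x_t\in H_t$ with $\|x_t-F'_t(x_{t-1})\|\le\xi$. One round of evaluations and a prefix sum give
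$$\sigma_t=\sigma_{t-1}+\frac{D_t(x_{t-1})}{2\|v_t\|^2}.$$
These values satisfy $\|p_t-\bar p_t\|\le\xi$.

If all $|\sigma_t|\le\eta$, we are done. Otherwise let $s'$ be the first time with $|\sigma_{s'}|>\eta$. Keep the values before $s'$, replace $(x_{s'},\sigma_{s'})$ by $(\bar p_{s'},0)$, and begin a new phase at $s'$.

Each phase advances time, and the final sequence is lazy. Every phase except the last has $\sum_{s<t\le s'}g_t>2\alpha^2\eta$. By (9) there are $O(1/(\alpha^2\theta))$ phases. ∎

## C Constructing the Guides

**Proof of Lemma 3.** Pad the chain with copies of $\Pi_{\mathbb B}$ so that $T=2^L$. We may assume $k\le L$, since otherwise the serial algorithm meets the bound. Set
$$\alpha=\frac1{10k},\qquad\theta=\frac1{2000k^2(L+1)}.$$

The *probes* are the $2k$ points $\pm\mathbf e_j/(2\sqrt k)$, where the $\mathbf e_j$ are the standard basis vectors. Every $z\in\mathbb B$ has a coordinate of magnitude at least $\|z\|/\sqrt k$. Some probe $y$ therefore satisfies
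$$\|z-y\|^2\le\|z\|^2-\frac{\|z\|}k+\frac1{4k}\le1-\frac3{4k}.\tag{10}$$
The last inequality holds at $\|z\|=0$ and $\|z\|=1$, and hence in between by convexity.

*Labelling the intervals.* We process the dyadic intervals in order of length, treating those of equal length in parallel. Some are labelled *open*. On an open interval we will be able to compute a path of slack at most $\theta$ from any point of $2\mathbb B$, which we call a *traversal*.

Single steps are open, since we can evaluate them exactly. If both halves of an interval are open, traverse them in succession from each probe. This gives $2k$ paths of slack at most $2\theta$. There are two cases.

1. Two paths end more than $1/(8k)$ apart. Inequality (6) holds for any two paths, so their squared distance is always at least $1/(64k^2)-8\theta\ge\alpha^2$. They are $\alpha$-guides. We store them and label the interval open, as Lemma 2 allows.

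2. All endpoints are within $1/(8k)$ of each other. We label the interval *closed*, and store any endpoint as its *anchor*. By (2) and (10), the anchor's distance from the true orbit is at most
$$\sqrt{1-\tfrac3{4k}+2\theta}+\tfrac1{8k}\le1-\tfrac1{4k}+\theta\le1-\tfrac1{5k}.$$

An interval with a half that is not open receives no label.

*Recovering the orbit.* All proper dyadic subintervals of a closed interval are open, so the closed intervals are disjoint. By induction on length, a dyadic interval that contains no closed interval is open.

Cut time at the right end of each closed interval. Each piece consists of a gap containing no closed interval, followed by at most one closed interval. The gap is a union of at most $2L$ dyadic intervals, all open, and a closed interval has two open halves. So each piece is a concatenation of at most $2L+2$ open intervals.

Traverse all pieces in parallel. Start the first from $z_0=0$, and each other one from the preceding anchor. By (2), every squared error is at most
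$$1-\frac1{5k}+(2L+2)\theta\le1-\frac1{10k}.$$
Every error is thus at most $1-1/(20k)$.

*Cost.* Let $C_j$ bound the rounds taken by this procedure in dimension $j\le k$, on chains of length at most $2^L$ with one core per step. Put $C_0=0$. Simultaneous traversals use disjoint intervals, and a recursive call, even after padding, fits on the cores of its dyadic interval.

There are $O(kL)$ successive traversals. Each has $O(1/(\alpha^2\theta))=O(k^4L)$ phases. Each phase applies the procedure in dimension $j-1$ at most $O(k\log(T/\theta))=O(kL)$ times, normalizing afresh each time. Hence
$$C_j\le O(k^6L^3)\,(1+C_{j-1}).$$
Since $k\le L$, this gives $C_k=L^{O(k)}$. At every depth of the recursion, evaluating a map costs one evaluation of an original map and $\mathrm{poly}(k)$ arithmetic. ∎

**Proof of Theorem 2.** There is nothing to compute for $k=0$. Otherwise, normalize and apply Lemma 3, repeating $O(k\log(2\delta/\zeta))$ times. ∎

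## D Dense Directions

We prove Theorem 4. Take $G=1$. If $P<40$, run serially. Otherwise use batches of size $B=\lfloor P/40\rfloor$, and put $\beta=\gamma\lambda B\le1/40$. Let $\Pi$ and $\Pi^\perp$ be the projections onto $U$ and $U^\perp$.

Condition on earlier batches. Write the serial run of the current batch as $z_t^*+w_t^*$, with $z_t^*\in U$ and $w_t^*\in U^\perp$. A guess is now a sequence $w_0,\dots,w_B$ in $U^\perp$ with $w_0=w_0^*$. From $z_0=z_0^*$, define
$$z_t=z_{t-1}-\gamma\Pi\nabla f_{i_t}(z_{t-1}+w_{t-1}),\qquad w'_t=w_0-\gamma\sum_{s\le t}\Pi^\perp\nabla f_{i_s}(z_{s-1}+w_{s-1}).$$
The first recurrence is a nonexpansive chain in $U$, and the second is a prefix sum. The map $w\mapsto w'$ fixes $w^*$ and preserves adaptedness. We iterate it from the constant guess.

**Contraction.** Let $w$ be adapted, and put
$$a_t=z_t-z_t^*,\qquad b_t=w_t-w_t^*,\qquad W=\max_t\mathbb E\|b_t\|^2.$$
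Let $e_t=a_{t-1}+b_{t-1}$. Averaging the Hessian along a segment shows that $\gamma$ times the difference of the two gradients at step $t$ equals $A_te_t$, where $0\preceq A_t\preceq\gamma M_{i_t}\preceq I$.

Put $\rho_t=e_t^\top A_te_t$, so that $\|A_te_t\|^2\le\rho_t$. Since $a_t=a_{t-1}-\Pi A_te_t$,
$$\begin{aligned}
\|a_t\|^2&\le\|a_{t-1}\|^2-\rho_t+2b_{t-1}^\top A_te_t\\
&\le\|a_{t-1}\|^2-\tfrac12\rho_t+2b_{t-1}^\top A_tb_{t-1}.
\end{aligned}$$
The vector $b_{t-1}$ lies in $U^\perp$ and is independent of $i_t$. Hence $\mathbb E\,b_{t-1}^\top A_tb_{t-1}\le\gamma\lambda W$, and summing gives $\sum_t\mathbb E\rho_t\le4\beta W$.

Now $w'_t-w_t^*=-\sum_{s\le t}Y_s$, where $Y_s=\Pi^\perp A_se_s$. Let $\mathbb E_{s-1}$ denote expectation given $i_1,\dots,i_{s-1}$. For a unit vector $v\perp U$, Cauchy–Schwarz gives
$$(\mathbb E_{s-1}v^\top A_se_s)^2\le\mathbb E_{s-1}[v^\top A_sv]\;\mathbb E_{s-1}\rho_s\le\gamma\lambda\,\mathbb E_{s-1}\rho_s.$$
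So $\|\mathbb E_{s-1}Y_s\|^2\le\gamma\lambda\,\mathbb E_{s-1}\rho_s$. Splitting $\sum_sY_s$ into a martingale and its drift,
$$\mathbb E\|w'_t-w_t^*\|^2\le2\sum_s\mathbb E\rho_s+2B\gamma\lambda\sum_s\mathbb E\rho_s\le8\beta(1+\beta)W\le\frac W4.$$

**Precision.** Suppose that each earlier batch added error at most $\varepsilon/T$. As in Appendix A, the constant guess then has error at most $5T$ at each time. By Markov's inequality and a union bound, after $q=O(\log(T/\varepsilon))$ exact iterations all errors are at most $\varepsilon/(8T^2)$, except with probability $T^{-11}$.

Changing a guess by at most $\delta$ at each time changes each $z_t$ by at most $B\delta$, and each $w'_t$ by at most $2B^2\delta$. Solving a chain only to within $\zeta$ changes $w'_t$ by at most $B\zeta$. After $q$ iterations, the computed guess is therefore within $(2B^2)^qB\zeta$ of the exact one.

Choose $\zeta$ to make this bound $\varepsilon/(8T^2)$. One more chain solve then gives all iterates of the batch to within
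$$(B+1)\frac{\varepsilon}{4T^2}+\zeta\le\frac\varepsilon T.$$
The errors of successive batches at most add up, and a union bound covers all batches.

The same estimates show that, in each call to Theorem 2, the constant estimate $z_0$ has error at most $\delta=O(T^2(2B^2)^q)$. Thus $\log(2\delta/\zeta)=O(q\log2B)$. There are $q+1$ calls in each of $O(T/P)$ batches, which gives the stated number of rounds. ∎

## E Proofs of the Lower Bounds

**Pointer chasing.** Let $\pi_1,\dots,\pi_J$ be independent uniform permutations of $[N]$. Put $y_0=1$ and $y_j=\pi_j(y_{j-1})$. Suppose an algorithm looks up at most $R$ entries in fewer than $J$ rounds, and then outputs a set of at most $N/4$ values. We claim that, if $N\ge10JR$, this set contains $y_J$ with probability less than $1/2$.

We may assume that the algorithm is deterministic. Let $t_j$ be the first round in which it requests $\pi_j(y_{j-1})$, or $\infty$ if there is none. If $t_J<\infty$, then some $j<J$ has $t_{j+1}\le t_j$ and $t_{j+1}<\infty$.

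Fix $j$ and all permutations except $\pi_j$. Run the algorithm until it announces the requests of round $t_j$, or halts. At that moment $y_j$ is uniform on at least $N-R$ values, and at most $R$ entries of $\pi_{j+1}$ have been requested. So the event for this $j$ has probability at most $R/(N-R)$.

Likewise, if $t_J=\infty$, then $y_J$ is uniform on at least $N-R$ values when the algorithm halts. The success probability is at most
$$\frac{JR+N/4}{N-R}<\frac12.$$

**Proof of Theorem 5(a).** Take $N=20TQ$, and encode $y\in[N]$ by $y/N$. For each permutation $\pi$, use the piecewise linear map that sends $y/N$ to $\pi(y)/N^2$ and is constant beyond the end points. It is nonexpansive, and one evaluation needs at most two entries of $\pi$.

Follow this map by $s=\lceil\log N/\log(1+\tau)\rceil$ multiplications by $N^{1/s}\le1+\tau$. A chain of length $T$ holds $J=\lfloor T/(s+1)\rfloor$ such groups, with identity maps as padding. Started at $1/N$, its orbit stays in $[0,1]$ and ends at $y_J/N$.

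An answer with error less than $1/10$ leaves at most $N/5+1\le N/4$ candidates for $y_J$. The claim, with $R=2Q$, shows that $J$ rounds are needed. Finally, $s+1=O(\log Q/\tau)$. ∎

**Proof of Theorem 5(b).** Split the updates into groups of $\omega$. Give each group its own $N=40\omega^3Q$ variables, initialized to $\mathbf e_1$. Each update acts on the variables of its group in three steps:

1. project onto the unit ball;
2. replace each coordinate $x_j$ by $\max\{x_j-1/(2\omega),0\}$;
3. permute the coordinates by the update's own random permutation.

Each step is nonexpansive. At most $4\omega^2$ coordinates are nonzero after step 2, so one evaluation needs at most that many permutation entries.

Fix any order for the epoch and any one group. Its state after $j$ of its updates is $(1-j/(2\omega))\mathbf e_{y_j}$. The final state is $\frac12\mathbf e_{y_\omega}$, and an answer with error less than $1/10$ determines $y_\omega$. The claim, with $J=\omega$ and $R=4\omega^2Q$, shows that $\omega$ rounds are needed. ∎
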